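# An elementary proof of non-convex duality under strict feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem

$$\mathcal I(\Omega):=\inf\Big\{\int_\Omega f(u,\nabla u)\,dx+\int_{\Gamma_1}\gamma(u)\,dH^{N-1}\ :\ u\in W^{1,p}(\Omega),\ u=0\text{ on }\Gamma_0\Big\}\tag{1}$$

on a bounded Lipschitz domain. Here $\gamma$ is Lipschitz, $\gamma(0)=0$, and $f(t,z)$ is l.s.c., convex in $z$, with two-sided $p$-growth. Bouchitté and Fragalà identified $\mathcal I(\Omega)$ with a supremum of fluxes of bounded divergence-free fields. We give a short proof of this identity, assuming that the dual problem stays feasible when $\gamma$ is multiplied by some $\lambda>1$. Feasibility for $\lambda=1$ is necessary whenever $\mathcal I(\Omega)$ is finite, and for $p>1$ the two conditions are equivalent. For $p=1$ the assumption holds for Dirichlet problems and for small bounded $\gamma$ in the Lipschitz norm; the threshold case is left open.

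**Résumé.** Sous les hypothèses ci-dessus, nous donnons une preuve courte du principe de dualité de Bouchitté et Fragalà pour le problème (1). Pour $p>1$, il suffit qu'il existe un champ admissible. Pour $p=1$, nous demandons une condition stricte, et le cas limite reste ouvert.

## 1. Introduction

This note gives a short proof of the duality theorem of Bouchitté and Fragalà [4, Theorem 2.1] for problems of the form (1). Although $f$ may be neither convex nor continuous in $t$, the theorem expresses $\mathcal I(\Omega)$ as the value of a linear program over bounded divergence-free fields on $\Omega\times\mathbb R$.

The statement in [4] needs a feasibility assumption, since the linear program may have no competitor while $\mathcal I(\Omega)$ is finite (Remark 2). We assume that it has one when $\gamma$ is replaced by $\lambda\gamma$, for some $\lambda>1$. The effect of this assumption depends on the growth of $f$:

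– if $p>1$, nothing is lost: the assumption holds as soon as the dual problem has a competitor;

– if $p=1$, it covers the Dirichlet problem, which is the case retained in [5, Remark 2.1], and mixed problems below the feasibility threshold. We do not decide what happens exactly at that threshold.

The proof sketched in [4] is carried out for $p>1$ in [5]. As in [1,13], functions are identified with their subgraphs. One then constructs a convex extension of the energy on a space of $BV$ functions, represents it as an integral, proves a generalized coarea formula, and exchanges an infimum with a supremum. (The paper [5] also allows nonzero Dirichlet data and integrands with no upper bound, which we do not consider.) A related route combines a minimax theorem for occupation measures [8] with a superposition theorem based on sets of finite perimeter [12].

Our argument needs no relaxed functional, no compactness in $BV$, and no coarea or superposition theorem. We apply the Hahn–Banach theorem in $L^1$ to a Lipschitz penalization of the lifted integrand. This produces a bounded field with the exact boundary flux, provided one inequality holds for piecewise Lipschitz functions $v(x,t)$. Such functions need not decrease in $t$. However, after mollification in $x$, *their failure to decrease is bounded by a function of $t$ alone, with small integral*. Once a primitive of this function is subtracted, the level sets are Lipschitz graphs, and the inequality follows by a change of variables.

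Obtaining calibrations from the Hahn–Banach theorem goes back to Federer [9]. The device of mollifying a subgraph in $x$ and adding a decreasing function of $t$ comes from work on the Lavrentiev gap by Bousquet [6] and by Borowski, Bousquet, Chlebicka, Lledos and Miasojedow [3]. Our contribution is to fit that function to the penalization error, so that the device applies to arbitrary test functions.

Section 2 contains the theorem and its proof, except for a mollification estimate, which is proved in Section 3.

## 2. The duality result

Let $\Omega\subset\mathbb R^N$ be a bounded connected open set with Lipschitz boundary, let $(\Gamma_0,\Gamma_1)$ be a Borel partition of $\partial\Omega$, and let $1\le p<\infty$. The function $\gamma$ is Lipschitz and normalized, as in [5], by $\gamma(0)=0$. On $f:\mathbb R\times\mathbb R^N\to\mathbb R$ we make the assumptions of [4]: it is l.s.c., convex in $z$, and for some $\alpha,\beta>0$

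$$\alpha|z|^p-\beta\le f(t,z)\le\beta(1+|z|^p).\tag{2}$$

We write $Q=\Omega\times\mathbb R$, $\Sigma=\partial\Omega\times\mathbb R$, $\Sigma_i=\Gamma_i\times\mathbb R$ and $d(x)=\operatorname{dist}(x,\partial\Omega)$. Outer normals are denoted by $\nu$, and surface measures are omitted. The characteristic function of $\{t<u(x)\}$ is $\mathbf 1_u$; thus $\mathbf 1_0$ is that of $\{t<0\}$. Finally,

$$C(t):=\{q=(q^x,q^t):q^t\ge f_z^*(t,q^x)\}=\{q:\ q\cdot(z,-1)\le f(t,z)\ \ \forall z\}.$$

If $A$ is $Q$ or a horizontal slab of $Q$, a bounded divergence-free field $\sigma$ on $Q$ has a bounded normal trace on $\partial A$ (see [2]), characterized by

$$\int_A\sigma\cdot\nabla\varphi=\int_{\partial A}\varphi\,\sigma\cdot\nu\qquad\forall\varphi\in W^{1,1}(A).\tag{3}$$

The upward normal trace on $\Omega\times\{t\}$ is weakly* continuous in $t$, and equals $\sigma^t(\cdot,t)$ for a.e. $t$. We call $\sigma$ *regular* if this equality holds for every $t$.

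A field is *admissible* if it is bounded, Borel, divergence-free and regular, and satisfies

$$\sigma(x,t)\in C(t)\ \text{ everywhere in }Q,\qquad \sigma\cdot\nu=-\gamma'(t)\ \text{ a.e. on }\Sigma_1.$$

The dual problem is

$$\mathcal I^*(\Omega):=\sup\Big\{-\int_\Omega\sigma^t(x,0)\,dx\ :\ \sigma\text{ admissible}\Big\}.$$

**Theorem 2.1.** *In the setting above, assume that*

(F) *for some $\lambda>1$, there is an admissible field for the boundary energy $\lambda\gamma$.*

*Then $\mathcal I(\Omega)=\mathcal I^*(\Omega)$. Moreover, (F) is satisfied whenever both of the following hold:*

(a) *$H^{N-1}(\Gamma_0)>0$, or $\gamma$ is bounded;*

(b) *$p>1$, or $H^{N-1}(\Gamma_1)=0$, or $\operatorname{Lip}\gamma\le c_0\alpha$, where $c_0>0$ depends only on $\Omega$ and $\Gamma_0$.*

**Remark 1.** Our reading of the word "regular" in [4] follows [5, Definition 3.1 and Remark 3.2]. There, $\sigma\in C(t)$ is required only a.e., and the normal trace at each height $t$ is at least $-f(t,0)$. Such a field has a regular Borel representative satisfying the constraint everywhere.

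Indeed, define $\sigma^t(x,t)$ as the upper limit of the means of the trace at height $t$ over the balls of centre $x$ and radius $1/n$. Then $\sigma^t\ge-f(t,0)$ everywhere. On the negligible set where the constraint fails, replace $\sigma^x$ by the element $\zeta(t)$ of least norm in $\partial_zf(t,0)$. This is a bounded Borel function, and $f_z^*(t,\zeta(t))=-f(t,0)$.

**Remark 2.** If no field is admissible, then $\mathcal I^*(\Omega)=-\infty$. This can happen in two ways.

Suppose that $H^{N-1}(\Gamma_0)=0$. By (3), an admissible field satisfies
$$\int_\Omega\big(\sigma^t(x,t)-\sigma^t(x,0)\big)\,dx=\gamma(t)\,H^{N-1}(\partial\Omega),$$
so $\gamma$ must be bounded. Hence, when (a) fails, the identity holds only if $\mathcal I(\Omega)=-\infty$, that is, if $\inf\gamma=-\infty$. Together with Theorem 2.1, this settles every case with $p>1$.

For $p=1$, take $\Omega=(0,1)$, $\Gamma_0=\{0\}$, $f=|z|$ and $\gamma=2\sin t$. Then $\mathcal I(\Omega)\ge-2$, but the constraint $|\sigma^x|\le1$ is incompatible with the prescribed flux.

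**Proof of Theorem 2.1.** We abbreviate the two values to $\mathcal I$ and $\mathcal I^*$.

*Conditions (a) and (b) imply (F).* For $\psi\in W^{1,1}(\Omega)$, let $\bar\psi$ be its mean over $\Gamma_0$, or over $\Omega$ if $\Gamma_0$ is negligible. By the trace and Poincaré inequalities, the linear form $\int_{\Gamma_1}(\psi-\bar\psi)$ is bounded by a multiple of $\|\nabla\psi\|_{L^1}$. It therefore equals $\int_\Omega\xi\cdot\nabla\psi$ for a bounded Borel field $\xi$, which we take to be zero if $\Gamma_1$ is negligible.

Then $\xi\cdot\nu=1$ on $\Gamma_1$, and $\operatorname{div}\xi$ is a constant $\kappa$, which vanishes if $H^{N-1}(\Gamma_0)>0$. By (2), $f_z^*(t,\cdot)$ is bounded above, uniformly in $t$, on every ball if $p>1$, and on the ball of radius $\alpha$ if $p=1$. So $(-2\gamma'(t)\xi(x),\,2\kappa\gamma(t)+c)$ is admissible for $2\gamma$ when $c$ is large.

*The inequality $\mathcal I^*\le\mathcal I$.* We show that, for every admissible $\sigma$ and every $u\in W^{1,p}(\Omega)$,

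$$-\int_\Omega\sigma^t(x,0)\,dx\le E_\sigma(u):=\int_\Omega f(u,\nabla u)\,dx-\int_\Sigma(\mathbf 1_u-\mathbf 1_0)\,\sigma\cdot\nu.\tag{4}$$

This suffices, because $E_\sigma(u)$ is the energy in (1) when $u=0$ on $\Gamma_0$.

Let $\varphi=\mathbf 1_u-\mathbf 1_0$, and let $\varphi_r$ be its convolution in $t$ with a standard mollifier $\varrho_r$. Then $\varphi_r\in W^{1,1}(Q)$, and
$$\nabla\varphi_r=\varrho_r(t-u)(\nabla u,-1)+\varrho_r(t)(0,1),\qquad\int_{\mathbb R}|\varphi_r-\varphi|\,dt\le2r.$$
Fix a Lipschitz function $\eta\ge0$ with compact support in $\Omega$, and let $\sigma_\delta$ be a mollification of $\sigma$ in $x$. Over the support of $\eta$, this field is divergence-free, takes values in $C(t)$, and is Lipschitz in $x$ uniformly in $t$. By regularity, $\sigma_\delta^t$ is continuous.

Using a countable dense set of points $x$, we find one null set outside which every $t$ is a Lebesgue point of all the functions $\sigma_\delta(x,\cdot)$. On the preimage of this set under $u$, we have $\nabla u=0$ a.e. Testing $\operatorname{div}\sigma_\delta=0$ with $\eta\varphi_r$ and letting $r\to0$ thus gives
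$$-\int_Q\varphi\,\sigma^x_\delta\cdot\nabla\eta=\int_\Omega\eta\,\big[\sigma_\delta(x,u)\cdot(\nabla u,-1)+\sigma_\delta^t(x,0)\big]\le\int_\Omega\eta\,\big[f(u,\nabla u)+\sigma^t_\delta(x,0)\big].$$

Let $\delta\to0$, and then take $\eta=\eta_n:=\min\{1,(nd-1)_+\}$. Formula (3), applied to $(1-\eta_n)\varphi_r$, shows that $-\int_Q\varphi_r\sigma^x\cdot\nabla\eta_n\to\int_\Sigma\varphi_r\,\sigma\cdot\nu$. The same is true for $\varphi$, since $\|\nabla\eta_n\|_{L^1}$ is bounded and $r$ is arbitrary. This proves (4).

*The inequality $\mathcal I\le\mathcal I^*$.* Adding a constant to $f$ shifts both values equally and preserves (F). After changing $\alpha$ and $\beta$, we may therefore assume
$$\alpha(1+|z|)^p\le f(t,z)\le\beta(1+|z|)^p.$$
Write the field given by (F) as $\lambda\hat\sigma$. Since $0\in C(t)$, the field $\hat\sigma$ is admissible for $\gamma$. Set $E=E_{\hat\sigma}$ and $e_0=-\int_\Omega\hat\sigma^t(x,0)\,dx$. By (4), $E\ge e_0$, so $\mathcal I$ is finite. From now on, $c$ denotes constants depending only on the data and on $\lambda,\hat\sigma$.

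To detect the discontinuities of $f$, choose a countable set $T\ni0$ such that $\{(t,f(t,0)):t\in T\}$ is dense in the graph of $f(\cdot,0)$. Let $m$ be Lebesgue measure plus the counting measure of $T$, and let $\mu=dx\otimes m$.

Let $\mathcal V$ be the affine space of functions $v$ on $\overline\Omega\times\mathbb R$ which equal $\mathbf 1_0$ for large $|t|$, are right-continuous in $t$, and are Lipschitz on each of the slabs determined by finitely many heights in $T$. We denote by $Dv$ the density of the distributional gradient with respect to $\mu$. It is $\nabla v$ for $t\notin T$, and $(0,v(x,t)-v(x,t-))$ for $t\in T$. Summing (3) over the slabs gives

$$\int\hat\sigma\cdot D\varphi\,d\mu=\int_\Sigma\varphi\,\hat\sigma\cdot\nu\qquad\forall\varphi\in\mathcal V-\mathbf 1_0.\tag{5}$$

For $R\ge\max\{1,\alpha,\lambda\sup|\hat\sigma|\}$, define
$$h(t,q):=\inf\big\{af(t,z)+R\,|q-a(z,-1)|\ :\ a\ge0,\ z\in\mathbb R^N\big\}.$$
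This function is Borel, since $a$ and $z$ may be taken rational. It is sublinear in $q$, since $f$ is convex in $z$. Directly from the definition,

$$\alpha|q|\le h(t,q)\le R|q|,\qquad h(t,(z,-1))\le f(t,z),\qquad \zeta\cdot q\le h(t,q)\ \text{ if }\zeta\in C(t),\ |\zeta|\le R.\tag{6}$$

For $v\in\mathcal V$ we set
$$H(v)=\int h(t,Dv)\,d\mu,\qquad M(v)=\int\operatorname*{ess\,sup}_{x\in\Omega}h(t,Dv)\,dm(t),\qquad P(v)=\int_{\Sigma_0}|v-\mathbf 1_0|,$$
and, using (5),

$$J(v):=H(v)-\int_\Sigma(v-\mathbf 1_0)\,\hat\sigma\cdot\nu=e_0+\int\big[h(t,Dv)-\hat\sigma\cdot Dv\big]\,d\mu.\tag{7}$$

By (6), the last integrand is at least $(1-1/\lambda)h(t,Dv)$. Fix $\varepsilon>0$. We shall prove that, for $R$ large,

$$J(v)+RP(v)\ge\mathcal I-3\varepsilon\qquad\forall v\in\mathcal V.\tag{8}$$

*Step 1: inequality (8) implies $\mathcal I^*\ge\mathcal I-3\varepsilon$.* In $L^1(\mu;\mathbb R^{N+1})\times\mathbb R$, the open convex cone $\{(q,r):r>\int h(t,q)\,d\mu\}$ is disjoint, by (8), from the convex set
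$$\Big\{(Dv,r)\ :\ v\in\mathcal V,\ \ r\le\mathcal I-3\varepsilon+\int_\Sigma(v-\mathbf 1_0)\,\hat\sigma\cdot\nu-RP(v)\Big\}.$$
Separating them, we obtain $\sigma\in L^\infty(\mu;\mathbb R^{N+1})$ such that $\int\sigma\cdot q\,d\mu\le\int h(t,q)\,d\mu$ for all $q$, and

$$\int\sigma\cdot Dv\,d\mu-\int_\Sigma(v-\mathbf 1_0)\,\hat\sigma\cdot\nu+RP(v)\ge\mathcal I-3\varepsilon\qquad\forall v\in\mathcal V.\tag{9}$$

Taking for $q$ a characteristic function times $(z,-1)$, with $z$ rational, we get $\sigma\in C(t)$ $\mu$-a.e. Taking $v=\mathbf 1_0+s\varphi$ and letting $s\to\pm\infty$, we get
$$\Big|\int\sigma\cdot D\varphi\,d\mu-\int_\Sigma\varphi\,\hat\sigma\cdot\nu\Big|\le R\int_{\Sigma_0}|\varphi|\qquad\forall\varphi\in\mathcal V-\mathbf 1_0.$$

Lipschitz functions $\varphi$ show that $\operatorname{div}\sigma=0$. Their traces are dense in $L^1(\Sigma)$, so they also show that $\sigma\cdot\nu=\hat\sigma\cdot\nu=-\gamma'$ on $\Sigma_1$.

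Functions $\varphi$ vanishing on $\Sigma$, with a single jump at $t\in T$, show that $\sigma^t(\cdot,t)$ is the normal trace at that height. This trace is thus at least $-f(t,0)$ for $t\in T$, and then for all $t$, by weak* continuity and the choice of $T$. By Remark 1, $\sigma$ has an admissible representative. Inequality (9) with $v=\mathbf 1_0$ says that its dual value is at least $\mathcal I-3\varepsilon$.

*Step 2: from test functions to graphs.* For $k\ge0$, let
$$\mathcal I_k:=\inf\Big\{E(u)+k\int_{\Gamma_0}|u|\ :\ u\in W^{1,p}(\Omega)\Big\}.$$
We claim that

$$\mathcal I_k\le J(w)+kP(w)+c\,\frac{M(w)+1}{R}\qquad\forall w\in\mathcal V.\tag{10}$$

Choose $L>1$ such that $w=\mathbf 1_0$ for $|t|\ge L-1$, and put
$$b(t)=\frac1R\Big(\operatorname*{ess\,sup}_x h(t,Dw)+\frac{\chi_{[-L,L]\setminus T}(t)}{2L}\Big),\qquad B(t)=3\int_{(t,\infty)}b\,dm,\qquad V=w+B(t)-B(0).$$
The function $b$ is bounded and vanishes at all but finitely many points of $T$, so $V$ is piecewise Lipschitz. Set $\tau:=B(-L)=3(M(w)+1)/R$.

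At $\mu$-a.e. point where $b>0$, we can write $Dw=a(z,-1)+e$ with
$$af(t,z)+R|e|\le h(t,Dw)+b.$$
In particular $|e|\le2b$. Hence $e-(0,3b)=a'(z',-1)$, with $b\le a'\le5b$ and $|z'|\le2$. By convexity of $f$,

$$DV=A\,(Z,-1),\qquad A=a+a'\ge b,\qquad Af(t,Z)\le h(t,Dw)+cb.\tag{11}$$

Where $b=0$ we have $DV=0$, and (11) holds with $A=0$, $Z=0$. For $t\in T$ we always have $Z=0$.

Thus $V(x,\cdot)$ decreases on $[-L,L]$ at rate at least $1/(2LR)$. It goes from the constant $s_1=1+\tau-B(0)\ge1$ to the constant $s_0=-B(0)\le0$. Since $V$ is Lipschitz in $x$ uniformly in $t$, the function
$$u_s(x):=\sup\{t:V(x,t)>s\},\qquad s_0<s<s_1,$$
is Lipschitz in $(x,s)$.

On each slab between jumps, $(x,t)\mapsto(x,V(x,t))$ is bi-Lipschitz, with inverse $(x,s)\mapsto(x,u_s(x))$. There $\nabla u_s=Z$, and the Jacobian has absolute value $A$. A jump at height $t$ corresponds to an interval of levels $s$ of length $A(x,t)$, in whose interior $u_s=t$ and $\nabla u_s=0$. Changing variables and using (11),
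$$\int_{s_0}^{s_1}\!\!\int_\Omega f(u_s,\nabla u_s)\,dx\,ds=\int Af(t,Z)\,d\mu\le H(w)+c\tau.$$

For the boundary term, note that
$$\int_{s_0}^{s_1}(\mathbf 1_{u_s}-\mathbf 1_0)\,ds=(w-\mathbf 1_0)+(B-\tau\mathbf 1_0).$$
By (5), the integral of $(B-\tau\mathbf 1_0)\,\hat\sigma\cdot\nu$ over $\Sigma$ is at most $c\tau$ in absolute value. Hence $\int_{s_0}^{s_1}E(u_s)\,ds\le J(w)+c\tau$. The levels outside $(0,1)$ have total length $\tau$, and $E\ge e_0$, so
$$\int_0^1E(u_s)\,ds\le J(w)+c\tau.$$

Finally, $V\le w$ for $t>0$ and $V\ge w$ for $t<0$. Therefore
$$\int_0^1|u_s(x)|\,ds=\int_{\mathbb R}\big|\min\{V_+,1\}-\mathbf 1_0\big|\,dt\le\int_{\mathbb R}|w-\mathbf 1_0|\,dt.$$
Integrating $\mathcal I_k\le E(u_s)+k\int_{\Gamma_0}|u_s|$ over $s\in(0,1)$ gives (10).

*Step 3: $\mathcal I_k\to\mathcal I$ as $k\to\infty$.* The values $\mathcal I_k$ are nondecreasing and at most $\mathcal I$. We may assume $H^{N-1}(\Gamma_0)>0$. The trace and Poincaré inequalities then give

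$$\|u\|_{L^1(\Omega)}+\|u\|_{L^1(\partial\Omega)}\le c\big(\|\nabla u\|_{L^1(\Omega)}+\|u\|_{L^1(\Gamma_0)}\big).\tag{12}$$

Note also that the boundary term of $E$ is Lipschitz on $L^1(\partial\Omega)$.

If $p>1$, take $u_k$ attaining $\mathcal I_k$ within $1/k$. Since $E\ge e_0$, we have $\int_{\Gamma_0}|u_k|\to0$. By (12) and the growth of $f$, the sequence is bounded in $W^{1,p}$. A subsequence converges weakly, and strongly in $L^1(\Omega)$ and $L^1(\partial\Omega)$, to some $u$ vanishing on $\Gamma_0$. For a nonnegative l.s.c. integrand convex in $z$, the integral $\int_\Omega f(u,\nabla u)$ is lower semicontinuous along such sequences [11]. So $\mathcal I\le E(u)\le\lim\mathcal I_k$.

If $p=1$, we use Gagliardo's theorem ([10]; see also [2, Lemma 5.5]): each $\psi\in L^1(\partial\Omega)$ is the trace of some $g\in W^{1,1}(\Omega)$ with $\|\nabla g\|_{L^1}\le c\|\psi\|_{L^1}$ and $g=0$ on $\{d\ge\delta\}$, where $\delta>0$ is arbitrary. Given $u$, take $\psi=u$ on $\Gamma_0$ and $\psi=0$ on $\Gamma_1$. Then
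$$\mathcal I\le E(u-g)\le E(u)+\beta\int_{\{d<\delta\}}(1+|\nabla u|)+c\int_{\Gamma_0}|u|.$$
Letting $\delta\to0$ gives $\mathcal I_k=\mathcal I$ for $k\ge c$.

*Step 4: proof of (8).* Fix $k$ with $\mathcal I_k\ge\mathcal I-\varepsilon$. We need only consider $v$ with $J(v)+RP(v)\le\mathcal I$. Lemma 3.1 below provides $w\in\mathcal V$ with $J(w)+kP(w)\le J(v)+\varepsilon$ and $M(w)\le M_0$, where $M_0$ does not depend on $v$ or $R$. By (10),
$$J(v)\ge\mathcal I-2\varepsilon-c(M_0+1)/R.$$
This gives (8) for large $R$. Since $\varepsilon$ is arbitrary, Step 1 concludes the proof. □

## 3. Mollification up to the boundary

We keep the assumptions and notation of the last part of the proof.

**Lemma 3.1.** *Given $k,\varepsilon>0$, there are $M_0$ and $R_0$ with the following property. If $R\ge R_0$, $v\in\mathcal V$ and $J(v)+RP(v)\le\mathcal I$, then some $w\in\mathcal V$ satisfies*
$$M(w)\le M_0,\qquad J(w)+kP(w)\le J(v)+\varepsilon.$$

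**Proof.** By (6) and (7),

$$H(v)\le c,\qquad\int|Dv|\,d\mu\le c,\qquad P(v)\le c/R.\tag{13}$$

We use the mollifiers of Ern and Guermond. Since $\Omega$ is Lipschitz, there are smooth compactly supported fields $X_{\rm in},X_{\rm out}$ such that, for all small $\delta>0$ and $|y|\le2$,
$$x+\delta(X_{\rm in}(x)+y)\in\Omega\quad(x\in\overline\Omega),\qquad x+\delta(X_{\rm out}(x)+y)\notin\overline\Omega\quad(x\in\partial\Omega);$$
see [7, Section 2]. Let $\rho$ be a smooth probability density supported in the unit ball. Define $v_{\rm in}\in\mathcal V$ by
$$v_{\rm in}(x,t)=\int v(\Theta_{\delta,y}(x),t)\,\rho(y)\,dy,\qquad\Theta_{r,y}(x)=x+r(X_{\rm in}(x)+y).$$
For $0\le r\le\delta$ and $|y|\le1$, the map $\Theta_{r,y}$ is a diffeomorphism with Jacobian $1+O(r)$, and it sends $\Omega$ into itself. Moreover,

$$d\circ\Theta_{r,y}\ge r,\qquad|d\circ\Theta_{r,y}-d|\le cr\qquad\text{in }\Omega.\tag{14}$$

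For a matrix $U$ with $|U|\le c$, convexity and growth give
$$f(t,z+\delta Uz)\le(1-\delta)f(t,z)+\delta f(t,z+Uz)\le(1+c\delta)f(t,z).$$
Hence $h(t,(q^x+\delta Uq^x,q^t))\le(1+c\delta)h(t,q)$. By the chain rule and Jensen's inequality,

$$h(t,Dv_{\rm in}(x,t))\le(1+c\delta)\int h\big(t,Dv(\Theta_{\delta,y}(x),t)\big)\rho(y)\,dy.\tag{15}$$

Let $\chi:\mathbb R^N\to[0,1]$ be smooth, and let $c_\chi$ denote constants that may also depend on $\chi$. We identify subsets of $\Omega$ with the cylinders above them. From (13)–(15) we obtain

$$M(v_{\rm in})\le c\delta^{-N},\qquad\int(1-\chi)h(t,Dv_{\rm in})\,d\mu\le\int_{\{d\ge\delta\}}(1-\chi)h(t,Dv)\,d\mu+c_\chi\delta.\tag{16}$$

To compare boundary values, put
$$\omega=\min\{1,(2-2d/\delta)_+\},\qquad\varphi=\omega\,(v-v_{\rm in}),\qquad S_\delta=\{\delta/\Lambda<d<\Lambda\delta\}.$$
By (14), we can fix $\Lambda>1$, independent of $\delta$, so that $\Theta_{\delta,y}$ maps $\{d\le\delta\}$ into $S_\delta$, and every $\Theta_{r,y}$ with $r\le\delta$ maps $\{\delta/2\le d\le\delta\}$ into $S_\delta$. We also have $|\nabla\omega|\le2/\delta$ and
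$$|v-v_{\rm in}|(x,t)\le c\int\!\!\int_0^\delta|\nabla_xv|(\Theta_{r,y}(x),t)\,dr\,\rho(y)\,dy.$$
Estimating $\omega Dv_{\rm in}$ and $(v-v_{\rm in})\nabla\omega$ by changes of variables, we get

$$\int_Q|v-v_{\rm in}|\le c\delta,\qquad\int|D\varphi-\omega Dv|\,d\mu\le c\int_{S_\delta}|Dv|\,d\mu.\tag{17}$$

The second estimate also holds with $\nabla_x$ in place of $D$ on both sides.

### 3.1. The superlinear case

For $p>1$ we take $w=v_{\rm in}$. For each $n$ there is $c_n>0$ such that $(\zeta,c_n)\in C(t)$ for all $t$ and all $|\zeta|\le n$. If $R\ge n+c_n$, then (6) gives
$$n|q^x|+c_nq^t\le h(t,q).$$
Apply this to $q=Dv$, whose vertical component has $m$-integral $-1$ on almost every vertical line. We find
$$n\int_{\{d<\Lambda\delta\}}|\nabla_xv|\,dx\,dt\le c+c\,c_n\delta.$$
The trace inequality for $\varphi(\cdot,t)$, together with (17), now yields
$$\int_\Sigma|v-w|\le c\int_Q\big(|\varphi|+|\nabla_x\varphi|\big)\le c\Big(\delta+\frac{1+c_n\delta}{n}\Big).$$
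By (13) and by (16) with $\chi=0$, we have $M(w)\le c\delta^{-N}$ and
$$J(w)+kP(w)\le J(v)+c\delta+(c+k)\int_\Sigma|v-w|+ck/R.$$
It remains to choose $n$ large, then $\delta$ small, then $R_0$ large.

### 3.2. The case of linear growth

For $p=1$, energy may concentrate at the boundary, so we mollify outwards near $\Gamma_0$. We shall use the bounds

$$h(t,(0,-1))\le\beta,\qquad h(t,(q^x,0))\le\beta|q^x|.\tag{18}$$

The second follows by taking $z=q^x/a$ and $a\to0$ in the definition of $h$.

If $\Gamma_0$ is negligible, take $\chi=0$ and $w=v_{\rm in}$. Then (19) and (20) below hold for every $L\ge1$, by (16). So assume for now that $H^{N-1}(\Gamma_0)>0$.

*Truncation.* Replacing $v$ by $\min\{v_+,1\}$ multiplies $Dv$ pointwise by a factor in $[0,1]$. By (7), this increases none of $H$, $J$, $P$.

Next, for $L\ge1$, replace $v$ by $\mathbf 1_0+\theta(t)(v-\mathbf 1_0)$, where $\theta=(1-|t|/L)_+$. This multiplies $Dv$ by $\theta$ and, for $|t|<L$ with $t\notin T$, adds $(0,-|v-\mathbf 1_0|/L)$. By (12) and (13), $\int_Q|v-\mathbf 1_0|\le c$. So $H$ and $J$ increase by at most $c/L$, and $P$ does not increase. At this cost we may assume $|v-\mathbf 1_0|\le\theta$, with (13) still valid.

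*Mollification.* Choose $\chi$, independently of $v$, within $L^{-2}$ of the characteristic function of $\Gamma_0$ in $L^1(\partial\Omega)$. Extend $v$ by $\mathbf 1_0$ for $x\notin\overline\Omega$, define $v_{\rm out}$ like $v_{\rm in}$ but with $X_{\rm out}$, and set
$$w=\chi v_{\rm out}+(1-\chi)v_{\rm in}.$$
Since $v_{\rm out}=\mathbf 1_0$ on $\Sigma$ and $\int\theta\,dt=L$,

$$P(w)\le\frac1L,\qquad\int_\Sigma\chi|v-\mathbf 1_0|\le\frac1L+\frac cR.\tag{19}$$

The extension adds two terms to the gradient of $v$. One is a horizontal measure on $\Sigma$ with density of modulus $|v-\mathbf 1_0|$, whose mass is at most $c$ by (12). The other is the jump $(0,-1)$ at $t=0$ outside $\Omega$, of which the mollifier sees only a collar of volume at most $c\delta$. Estimating both by (18), the argument for (15)–(17) gives $M(v_{\rm out})\le c\delta^{-N}$, $\int_Q|v_{\rm out}-v|\le c\delta$, and
$$\int\chi\,h(t,Dv_{\rm out})\,d\mu\le\int\chi\,h(t,Dv)\,d\mu+\beta\int_\Sigma\chi|v-\mathbf 1_0|+c_\chi\delta.$$

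By sublinearity and (18),
$$h(t,Dw)\le\chi h(t,Dv_{\rm out})+(1-\chi)h(t,Dv_{\rm in})+\beta|\nabla\chi|\,|v_{\rm out}-v_{\rm in}|,$$
where the last term is absent for $t\in T$. Since $|v_{\rm out}-v_{\rm in}|\le2\theta$, we conclude from (16) and (19) that

$$M(w)\le c\delta^{-N}+c_\chi L,\qquad H(w)\le H(v)-\int_{\{d<\delta\}}(1-\chi)h(t,Dv)\,d\mu+\frac cL+\frac cR+c_\chi\delta.\tag{20}$$

*The boundary term.* By (7),
$$J(w)-J(v)=H(w)-H(v)+\int_\Sigma(v-w)\,\hat\sigma\cdot\nu.$$
On $\Sigma$ we have $v-w=\chi(v-\mathbf 1_0)+(1-\chi)\varphi$. The first summand is controlled by (19). For the second, (5), (17) and the inequality $\hat\sigma\cdot Dv\le h(t,Dv)$ give
$$\int_\Sigma(1-\chi)\varphi\,\hat\sigma\cdot\nu\le\int_{\{d<\delta\}}(1-\chi)h(t,Dv)\,d\mu+c\int_{S_\delta}|Dv|\,d\mu+c_\chi\delta.$$
The first integral on the right cancels the one in (20). Including the cost of truncation, and writing $J_0$ for the value of $J$ at the original function $v$, we obtain
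$$J(w)+kP(w)\le J_0+\frac{c+k}{L}+\frac cR+c_\chi\delta+c\int_{S_\delta}|Dv|\,d\mu.$$

We select $\delta$ by De Giorgi's slicing argument. The sets $S_{\delta_j}$, with $\delta_j=\delta_0\Lambda^{-2j}$ and $1\le j\le n$, are disjoint. By (13), the last term is at most $c/n$ for one of these values of $\delta$.

Choose $L$ and $n$ large, then $\delta_0$ small, then $R_0$ large, so that the total error is at most $\varepsilon$. These choices do not depend on $v$, and $M_0=c\delta_n^{-N}+c_\chi L$ has the required property. □
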